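# A Capacity Law for Long-Tailed Adversarial Training: Perturbation Radii as Class Weights in Narrow-Bandwidth Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving rare classes larger perturbation radii improves adversarial training on long-tailed data. The existing justification treats two Gaussian classes and a population-optimal linear classifier, and it does not extend to general distributions. We prove that a different mechanism operates in kernel machines that can fit their training set. When distinct examples interact weakly through the kernel, adversarial training with the squared hinge loss approximates an explicit population problem. That problem weights each example through the *electrostatic capacity* of its perturbation set.

Making capacity inversely proportional to class size then removes any imbalance ratio $n^{o(1)}$ from hard-margin training, as the sample size $n$ grows and the bandwidth is scaled suitably. We prove this in two settings. For any bounded densities on $\mathbb R^d$ and any fixed number of classes, vanishing radii give the balanced Bayes risk. For two classes with arbitrary signal distributions and uniform nuisance coordinates on a torus, the Gaussian kernel gives the optimal balanced *robust* risk at any fixed $\ell_\infty$ radius up to $1/6$. In the presence of ties, this holds up to an arbitrarily small loss, using a random threshold. The resulting rule grows as $\sqrt{\log K}$ in the imbalance ratio $K$ for the Gaussian kernel at zero base radius, and as a power of $K$ for the rational quadratic kernel.

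## 1 Introduction

Adversarial training [1] fits a model to worst-case perturbations of its training inputs. On long-tailed data it favors the frequent (head) classes, while an attacker is free to choose the rare (tail) ones [2, 3].

Zhang, Guo, Li, Shi and Liu [4] asked whether the perturbations themselves can correct this bias. Their method, RobustLT, raises the radius of class $y$ in proportion to $\sqrt{\log K_y}$, where $K_y$ is the size of the largest class divided by the size of class $y$. Their explanation is geometric: a larger radius pushes the decision boundary away from the tail. They analyze two Gaussian classes, linear classifiers and the population risk. They list the multi-class case, finite samples and the non-universality of the $\sqrt{\log K}$ rule as limitations.

The geometric explanation cannot hold in general. On simple distributions, the population minimizer ignores the tail for *every* choice of radii (Proposition 3.1). But an overparameterized model trained to zero error is not a population minimizer. We therefore ask: *what does a perturbation radius do to a model that fits all of its perturbed training data?*

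For narrow kernels, the radius acts as a weight. To fit an example robustly, the model must correct its output on a whole cube, and the cost of that correction is governed by the capacity $\operatorname{cap}(\epsilon)$ of the cube. In the two settings we study, a class with $n_y$ examples, loss weight $w_y$ and radius $\epsilon_y$ is learned as if its prior were proportional to

$$n_y\left(\frac1{w_y}+\frac1{\operatorname{cap}(\epsilon_y)}\right)^{-1}.$$

In the hard-margin limit $w_y\to\infty$, the loss weights disappear and the radii alone set the balance. Our contributions are the following.

- We give a finite-sample equivalence between kernel adversarial training and a deterministic population problem, under a weak-interaction condition. It holds uniformly over the perturbation set of a test point (Theorem 4.1).
- For arbitrary bounded densities, a rational quadratic kernel and vanishing radii, we prove convergence to the Bayes risk for the prior above (Theorem 4.2).
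- For two arbitrary signal distributions with uniform nuisance coordinates, we prove the corresponding statement for the Gaussian kernel and the *adversarial* Bayes risk at small fixed radii. Ties require a small random threshold (Theorem 4.3).
- We derive the rule $\operatorname{cap}(\epsilon_y)=K_y\operatorname{cap}(\epsilon_1)$. In these settings it rebalances hard-margin training, and any other limiting ratio of capacities fails on some distribution (Section 5). With $C\ge3$ classes, our guarantee is exact at vanishing radius and loses a factor $C-1$ at fixed radius.

## 2 Related Works

Class-dependent radii have been used for robust fairness [5–7] and for long-tailed data [4]. Other long-tailed methods adjust logits [2, 3] or exploit the confusion between classes [8]. Loss weights are known to lose their effect under interpolation [9], whereas class-dependent output margins keep theirs [10]. We know of no earlier result in which input radii alone give consistency for the balanced robust risk with arbitrary signal distributions.

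The closest theorem is due to Shamir [11]. In a signal-plus-nuisance model without an adversary, he shows that the linear max-margin predictor asymptotically minimizes a weighted squared hinge loss. We borrow this type of model, and the view of interpolation as implicit regularization [11–13]. In our problem each example imposes infinitely many constraints, its weight is controlled by the radius, and the test error is a supremum over a cube. The role of capacity is modeled on homogenization in perforated domains, where many small holes act as a potential proportional to their capacity [14, 15].

Chen, Cao and Gu [16] prove benign overfitting for adversarially trained linear classifiers on sub-Gaussian mixtures. Interpolants of clean data can instead have large adversarial risk [17]. Li and Telgarsky [18] obtain optimal adversarial test error for general distributions, using early stopping. Our passage from the surrogate to the 0–1 risk (Lemma B.3) follows their threshold decomposition and the duality of Frank and Niles-Weed [19]. Ties obstruct this passage for convex losses even on balanced data [20, 21].

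## 3 Preliminaries and problem analysis

### 3.1 Adversarial training process

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Write $B(x,\epsilon)$ for the closed $\ell_\infty$ ball, which we call a cube. Class $y$ has distribution $P_y$.

**Definition 3.1 (Risks).** For a Borel classifier $h$, a prior $q$ and test radii $r=(r_y)$, let

$$\mathcal R_y(h,r_y)=P_y\{x:\ h(x')\ne y\text{ for some }x'\in B(x,r_y)\},\qquad \mathcal R_{q,r}(h)=\sum_yq_y\mathcal R_y(h,r_y).$$

These events are universally measurable. Put $\mathcal R^*_{q,r}=\inf_h\mathcal R_{q,r}(h)$. For uniform $q$ and a common radius $r$, we write $\bar{\mathcal R}_r$ and $\bar{\mathcal R}^*_r$.

Until Section 5 the labels are $y=\pm1$, and $\operatorname{sign}(0)=-1$. We observe $n_y\ge1$ examples from $P_y$, all independent, and $n=n_++n_-$.

Let $k$ be a continuous, translation-invariant, positive definite kernel with $0<k\le1$ and $k(x,x)=1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_x=k(x,\cdot)$. Given training radii $\epsilon_y\ge0$ and loss weights $w_y\in[1,\infty]$, adversarial training returns

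$$\hat f=\arg\min_{f\in\mathcal H}\ \|f\|^2+\sum_{i=1}^nw_{y_i}\max_{B_i}\,(1-y_if)_+^2,\qquad B_i=B(x_i,\epsilon_{y_i}).\tag{1}$$

We use $\infty\cdot0=0$ and $1/\infty=0$. The case $w\equiv\infty$ is *hard-margin* training: $\hat f$ has least norm subject to $y_if\ge1$ on every $B_i$. If these constraints are infeasible, set $\hat f=0$.

### 3.2 Limitations of the population view

**Proposition 3.1.** *Suppose $q_->0$ and $q_+P_+\ge(1+\gamma)q_-P_-$ as measures, for some $\gamma>0$. Then for all radii $r$ and all classifiers $h$,*

$$\mathcal R^*_{q,r}=q_-,\qquad \mathcal R_{q,r}(h)\ge q_-+\gamma q_-P_-\{h=-1\}.$$

The proof is in Appendix A.

*Remark 3.1.* Take distributions $U_1,U_2$ with distant supports, and let

$$P_+=(1-a)U_1+aU_2,\qquad P_-=aU_1+(1-a)U_2,\qquad q_-<a<\tfrac12.\tag{2}$$

Balanced robust risk $a$ is achievable. Yet for every pair of radii, every population minimizer misclassifies almost all of the tail class. At imbalance ratio $K=100$, this happens already for $a=0.01$.

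## 4 Theoretical insights

The proofs for this section are in Appendix B.

### 4.1 The effective loss of adversarial training

**Definition 4.1 (Capacity and effective loss).** The energy of a measure $\mu$ is $I(\mu)=\iint k\,d\mu\,d\mu$. With $\mu$ ranging over the probability measures on the indicated cube, define

$$\operatorname{cap}(\epsilon)=\max_{\mu\text{ on }B(0,\epsilon)}\frac1{I(\mu)},\qquad \ell_y(f,x)=\max_{\mu\text{ on }B(x,\epsilon_y)}\frac{\big(\int(1-yf)\,d\mu\big)_+^2}{I(\mu)+1/w_y}.$$

The *effective weight* of class $y$ is $c_y=(1/w_y+1/\operatorname{cap}(\epsilon_y))^{-1}$.

We have $c_y\ge1/2$ and

$$c_y\min_{B(x,\epsilon_y)}(1-yf)_+^2\ \le\ \ell_y(f,x)\ \le\ c_y\max_{B(x,\epsilon_y)}(1-yf)_+^2.\tag{3}$$

Let $f^*$ be the unique minimizer over $\mathcal H$ of the deterministic objective

$$F(f)=\|f\|^2+\sum_yn_y\,\mathbb E_{x\sim P_y}\ell_y(f,x).$$

Two quantities control the distance between $\hat f$ and $f^*$. Fix $\bar\epsilon\ge\max_y\epsilon_y$, and write $\bar k(B,B')=\max_{B\times B'}k$. First, let $\lambda\ge1/n$ satisfy

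$$P_y\{x:\ \bar k(B(x_0,\bar\epsilon),B(x,\bar\epsilon))>\lambda\}\le n^{-3}\quad\text{for all }x_0\text{ and }y.\tag{4}$$

Second, let $M$ be the size of an $n^{-2}$-net of $B(0,\bar\epsilon)$, contained in that cube, for the distance $\|k_x-k_{x'}\|$.

**Theorem 4.1 (Equivalent population problem).** *Put*

$$\bar c=\max\{1,c_+,c_-\},\qquad G=\bar c\,n\lambda,\qquad \Lambda=\log(2Mn^2),\qquad \Delta=4\,(G^4\Lambda/n)^{1/6}.$$

*Suppose $\Delta\le1$, and let $x$ be a fresh example from either class. With probability at least $1-\Delta$, problem (1) has a finite value and*

$$\max_{B(x,\bar\epsilon)}|\hat f-f^*|\le2\Delta.$$

*Remark 4.1.* The theorem allows $G$ to grow almost like $n^{1/4}$. Examples need only interact weakly in pairs, and their total interaction may diverge. This is what lets the effective regularization vanish in the next two theorems.

We now let $n\to\infty$. The kernel, radii and weights may depend on $n$. Put $N=\sum_yn_yc_y\ge n/2$, and assume that the *effective prior* converges:

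$$n_yc_y/N\ \longrightarrow\ q_y\in(0,1).\tag{5}$$

### 4.2 Perturbations for class-balance

**Setting E (Euclidean).** The dimension $d$ is fixed, and the $P_y$ are fixed distributions on $\mathbb R^d$ with bounded densities $p_y$. Fix $\beta\in(0,1]$ and $\theta<1$ with $\theta-3\beta/d>3/4$; such values exist for every $d$. The kernel is rational quadratic:

$$k(x,x')=\big(1+\|x-x'\|_2^2/\sigma^2\big)^{-\beta/2},\qquad\sigma^{-\beta}=n^{\theta+o(1)}.$$

The radii satisfy $\epsilon_y\le\sigma n^{o(1)}$.

**Theorem 4.2.** *Assume Setting E and (5). For a fresh example $x$ from either class, $\hat f(x)$ clipped to $[-1,1]$ converges in probability to*

$$\eta(x)=\frac{q_+p_+(x)-q_-p_-(x)}{q_+p_+(x)+q_-p_-(x)}.$$

*Consequently $\mathbb E\,\mathcal R_{q,0}(\operatorname{sign}\hat f)\to\mathcal R^*_{q,0}$.*

*Remark 4.2.* The radii tend to zero, yet they change the limiting classifier. They select a level set of the likelihood ratio, whatever its shape. Displacing a boundary by a constant distance cannot do this in general.

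### 4.3 Perturbations for both adversarial robustness and class-balance

In fixed dimension, cubes of fixed radius from overlapping classes eventually intersect, so hard-margin training becomes infeasible. Nuisance coordinates give the model room to interpolate.

**Setting T (torus).** Fix $m$ and arbitrary Borel distributions $Q_y$ on $\mathbb T^m$. Let $P_y=Q_y\otimes\mathrm{Unif}(\mathbb T^{d-m})$, where $\log d=o(\log n)$ and $\log n=o(d)$. For example, $d=\lceil\log^2n\rceil$ is allowed. The kernel is

$$k(x,x')=\exp\Big(-\kappa\sum_{j=1}^d\big(1-\cos(x_j-x_j')\big)\Big),\qquad\kappa d=(\theta+o(1))\log n.$$

This is the Gaussian kernel after each coordinate is embedded as a unit circle. It treats signal and nuisance coordinates alike. The training radii satisfy $\epsilon_y\ge r_y$ and $\epsilon_y\to r_y$, for fixed test radii $r_y\ge0$. With $\bar r=\max_yr_y$, we require

$$0<\theta<1,\qquad\theta\,(\cos^2\bar r-4\bar r/\pi)>3/4.\tag{6}$$

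For instance, $\theta=0.99$ permits every $\bar r\le1/6$.

The optimal risk $\mathcal R^*_{q,r}$ equals the optimal risk for the $Q_y$ on $\mathbb T^m$. Indeed, a classifier may ignore the nuisance coordinates, and an attacker may leave them unchanged.

**Theorem 4.3.** *Assume Setting T and (5).*

*(a) Fix $\gamma\in(0,1)$, and draw one threshold $t$ uniformly from $[-\gamma,\gamma]$, independently of the data. The attacker knows $t$. Then*

$$\limsup_n\ \mathbb E\,\mathcal R_{q,r}\big(\operatorname{sign}(\hat f-t)\big)\le\mathcal R^*_{q,r}+\gamma.$$

*(b) If $s\mapsto\mathcal R^*_{(s,1-s),r}$ is differentiable at $q_+$, then $\mathbb E\,\mathcal R_{q,r}(\operatorname{sign}\hat f)\to\mathcal R^*_{q,r}$.*

*In both cases, (1) has a finite value with probability tending to one.*

*Remark 4.3.* The function in (b) is concave, so it is differentiable at all but countably many priors. We call the exceptions *ties*. The benchmark is the best of all Borel classifiers, and the result applies to hard-margin training, whose robust training error is zero. Each radius has two separate roles: its limit fixes the threat model, and a vanishing correction to it fixes the class weight.

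## 5 Methodology

Consider a fixed number $C$ of classes, with sizes $n_1\ge\dots\ge n_C$ and total size $n$. Put $K_y=n_1/n_y$. In hard-margin training $c_y=\operatorname{cap}(\epsilon_y)$, so (5) suggests the rule

$$\boxed{\ \operatorname{cap}(\epsilon_y)=K_y\,\operatorname{cap}(\epsilon_1).\ }\tag{7}$$

The rule uses only the kernel and the class counts. The proofs for this section are in Appendix C.

### 5.1 Explicit radii

**Lemma 5.1.** *In Setting E, $\operatorname{cap}$ is continuous and $\operatorname{cap}(\epsilon)\asymp(1+\epsilon/\sigma)^\beta$, with constants depending only on $d$ and $\beta$. In Setting T, for $\kappa\le1$ and $\epsilon\le\pi/4$,*

$$\operatorname{cap}(\epsilon)=\left(\frac2{1+e^{-2\kappa\sin^2\epsilon}}\right)^d\le e^{\kappa d\sin^2\epsilon}.$$

*If $K_C=n^{o(1)}$, then for large $n$ the rule (7) has solutions $\epsilon_y\ge\epsilon_1$ with*

$$\epsilon_y\asymp K_y^{1/\beta}\epsilon_1\qquad\text{(Setting E, }\epsilon_1=\sigma),$$

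$$\sin^2\epsilon_y=\sin^2\epsilon_1+(1+o(1))\frac{\log K_y}{\kappa d}\qquad\text{(Setting T, }\epsilon_1=r).$$

*Remark 5.1.* For the Gaussian kernel with $\epsilon_1=0$, this gives $\epsilon_y\sim\sqrt{\log K_y/(\kappa d)}$. The scaling of [4] thus reappears with no Gaussian assumption on the data. Here its form comes from the kernel. A positive base radius combines with it in quadrature, whereas [4] adds the two.

### 5.2 Rebalancing by perturbations alone

Train (1) with $w\equiv\infty$ on each pair of classes, using one kernel and the radii of Lemma 5.1. Let $\hat h$ output a class that wins the most pairwise comparisons. The same $C$ radii balance all $\binom C2$ pairs.

**Corollary 5.2.** *Suppose $K_C=n^{o(1)}$.*

*(a) In Setting E, $\mathbb E\,\bar{\mathcal R}_0(\hat h)\to\bar{\mathcal R}^*_0$.*

*(b) In Setting T, with common test radius $r$ and the thresholds of Theorem 4.3(a),*

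$$\limsup_n\mathbb E\,\bar{\mathcal R}_r(\hat h)\le(C-1)(\bar{\mathcal R}^*_r+\gamma).$$

*If $C=2$ and the uniform prior is not a tie, threshold zero gives $\mathbb E\,\bar{\mathcal R}_r(\hat h)\to\bar{\mathcal R}^*_r$.*

**Proposition 5.3 (Necessity).** *In either setting with two classes, suppose the counts, radii and weights give $q_-<1/2$ in (5). For each $a\in(q_-,1/2)$, there are distributions in that setting such that, at every common test radius $r\le1$,*

$$\bar{\mathcal R}^*_r\le a\qquad\text{and}\qquad\liminf_n\mathbb E\,\bar{\mathcal R}_r(\operatorname{sign}\hat f)\ge\tfrac12.$$

*The case $q_+<1/2$ is symmetric.*

*Remark 5.2.* On example (2) in Setting T, equal radii abandon the tail, and so does the population minimizer under any radii. The interpolating model with radii (7) is asymptotically optimal.

## 6 Conclusions

For the kernel machines studied here, a perturbation radius acts as a class weight, and the conversion between them is the capacity of the perturbation set. This establishes the thesis of [4], that perturbations can supply robustness and balance together, for two classes with arbitrary signal distributions in Setting T. It also shows that the right dependence on class frequency is set by the model. Appendix D describes the scope of these results.

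## References

[1] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[2] T. Wu, Z. Liu, Q. Huang, Y. Wang, D. Lin. Adversarial robustness under long-tailed distribution. CVPR, 2021.

[3] X. Yue, N. Mou, Q. Wang, L. Zhao. Revisiting adversarial training under long-tailed distributions. CVPR, 2024.

[4] L. Zhang, Y. Guo, Y. Li, J. Shi, X. Liu. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395.

[5] H. Xu, X. Liu, Y. Li, A. Jain, J. Tang. To be robust or to be fair: Towards fairness in adversarial training. ICML, 2021.

[6] Z. Wei, Y. Wang, Y. Guo, Y. Wang. CFA: Class-wise calibrated fair adversarial training. CVPR, 2023.

[7] H. Lee et al. DAFA: Distance-aware fair adversarial training. ICLR, 2024.

[8] M. Zhao, G. Min, L. Zhang, T. Zheng, J. Cui. Confusion-geometry rebalancing for long-tailed adversarial training. arXiv:2608.09688.

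[9] J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.

[10] G. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.

[11] O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489.

[12] T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. arXiv:1808.00387.

[13] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

[14] J. Rauch, M. Taylor. Potential and scattering theory on wildly perturbed domains. J. Funct. Anal., 1975.

[15] D. Cioranescu, F. Murat. Un terme étrange venu d'ailleurs. Collège de France Seminar, 1982.

[16] J. Chen, Y. Cao, Q. Gu. Benign overfitting in adversarially robust linear classification. arXiv:2112.15250.

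[17] Y. Hao, T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236.

[18] J. D. Li, M. Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544.

[19] N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. JMLR, 2024.

[20] L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre, J. Atif. Towards consistency in adversarial classification. NeurIPS, 2022.

[21] N. Frank. Adversarial consistency and the uniqueness of the adversarial Bayes classifier. arXiv:2404.17358.

## A Proofs of Section 3 (Preliminaries and problem analysis)

*Proof of Proposition 3.1.* Robust risk is at least natural risk, so

$$\mathcal R_{q,r}(h)\ge q_+P_+\{h=-1\}+q_-P_-\{h=+1\}\ge q_-+\gamma q_-P_-\{h=-1\}.$$

The constant classifier $+1$ has risk $q_-$. ∎

## B Proofs of Section 4 (Theoretical insights)

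### B.1 Useful lemmas

**Lemma B.1 (Correcting one example).** *Fix $y$, $x$ and $f\in\mathcal H$, and let $B=B(x,\epsilon_y)$. There is a finite positive measure $\nu$ on $B$ such that $a=\nu(B)$ and $e=y\int k_{x'}\,d\nu(x')$ have the following properties.*

1. *$y(f+e)+a/w_y\ge1$ on $B$, with equality $\nu$-almost everywhere.*
2. *$a^2\le c_y\,\ell_y(f,x)$.*
3. *$\ell_y(\cdot,x)$ is convex and Fréchet differentiable, with gradient $-2e$. The vector $e$ is 1-Lipschitz in $f$, and both $e$ and $a$ are Borel in $x$.*

**Lemma B.2 (From the norm to test cubes).** *Under (4), every $g\in\mathcal H$ satisfies*

$$\mathbb E_{x\sim P_y}\max_{B(x,\bar\epsilon)}g^2\le2\lambda\|g\|^2.$$

The last lemma concerns the distributions $Q_\pm$ on $\mathbb T^m$. For continuous $g$ and $t\in[-1,1]$, put

$$\mathcal L_{q,r}(g)=\sum_yq_y\,\mathbb E_{u\sim Q_y}\max_{B(u,r_y)}(1-yg)_+^2,\qquad\Phi_t(h)=\sum_yq_y(1-yt)\,\mathcal R_y(h,r_y).$$

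Let $\Phi_t^*=\inf_h\Phi_t(h)$.

**Lemma B.3 (Thresholds; after [18, 19]).** *For every continuous $g$,*

$$2\int_{-1}^1\big[\Phi_t(\operatorname{sign}(g-t))-\Phi_t^*\big]\,dt\ \le\ \mathcal L_{q,r}(g)-\inf_{g'\in C(\mathbb T^m)}\mathcal L_{q,r}(g').$$

### B.2 Proofs of lemmas

*Proof of Lemma B.1.* Write $w=w_y$ and $\ell=\ell_y(f,x)$. Over finite positive measures on $B$, maximize

$$2\int(1-yf)\,d\nu-I(\nu)-\nu(B)^2/w.$$

Write $\nu=a\mu$ with $\mu$ a probability measure. Optimizing over $a\ge0$ shows that the supremum is $\ell$. It is attained, because the probability measures on $B$ are weakly compact and $I$ is continuous and positive on them.

Adding a small point mass to the maximizer gives the inequality in (1) of the lemma. Rescaling the maximizer gives $\int(1-yf)\,d\nu=\|e\|^2+a^2/w$, which forces equality $\nu$-almost everywhere. It also gives

$$\ell=\|e\|^2+a^2/w\ge a^2/c_y,$$

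which is the second claim.

Suppose $(e',\zeta)\in\mathcal H\times\mathbb R$ satisfies $y(f+e')+\zeta/\sqrt w\ge1$ on $B$. Integrating against $\nu$ gives $\langle e,e'\rangle+\zeta a/\sqrt w\ge\ell$. By Cauchy–Schwarz, $\|e'\|^2+\zeta^2\ge\ell$, and the pair $(e,a/\sqrt w)$ attains equality. Therefore

$$\ell_y(f,x)=\min_{e'\in\mathcal H}\Big\{\|e'\|^2+w\max_B\big(1-y(f+e')\big)_+^2\Big\},$$

with minimizer $e$. This is the Moreau envelope of a proper closed convex function. The standard properties of such envelopes give convexity, the gradient formula and the Lipschitz bound.

For each $f$, the function $\ell_y(f,\cdot)$ is continuous. Hence every $\langle e,g\rangle$ is Borel in $x$, being a limit of difference quotients. Since $\mathcal H$ is separable, $e$ is Borel. So is $a=\ell+\langle e,f\rangle$. ∎

*Proof of Lemma B.2.* Choose measurably a maximizer $T(x)$ of $|g|$ on $B(x,\bar\epsilon)$, and put $\phi(x)=g(T(x))$. Let $v=\mathbb E[\phi(x)k_{T(x)}]$, so that $\mathbb E\phi^2=\langle g,v\rangle$. For an independent copy $x'$, we have $|\phi(x)\phi(x')|\le(\phi(x)^2+\phi(x')^2)/2$. By symmetry and (4),

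$$\|v\|^2\le\mathbb E\big[\phi(x)^2\,k(T(x),T(x'))\big]\le(\lambda+n^{-3})\,\mathbb E\phi^2\le2\lambda\,\mathbb E\phi^2.$$

Thus $(\mathbb E\phi^2)^2\le2\lambda\|g\|^2\,\mathbb E\phi^2$. ∎

*Proof of Lemma B.3.* For every real $s$,

$$(1-s)_+^2\ge2\int_{-1}^1(1-t)\mathbf 1\{s\le t\}\,dt,\qquad(1+s)_+^2\ge2\int_{-1}^1(1+t)\mathbf 1\{s>t\}\,dt.$$

Apply the first inequality to the minimum of $g$ on a positive cube, and the second to its maximum on a negative cube. This gives

$$\mathcal L_{q,r}(g)\ge2\int_{-1}^1\Phi_t(\operatorname{sign}(g-t))\,dt.$$

It remains to prove that $\inf\mathcal L_{q,r}\le2\int_{-1}^1\Phi_t^*\,dt$.

Let $\mathcal Q_y$ be the set of distributions that can be coupled with $Q_y$ within distance $r_y$. It is convex and weakly compact. Sion's minimax theorem gives

$$\inf_g\mathcal L_{q,r}(g)=\sup_{Q'_y\in\mathcal Q_y}\ \inf_g\sum_yq_y\int(1-yg)_+^2\,dQ'_y.$$

Fix $Q'_\pm$. Let $\rho=\sum_yq_yQ'_y$ and $\alpha_y=d(q_yQ'_y)/d\rho$. Continuous functions approximate $\alpha_+-\alpha_-$ in $L^2(\rho)$, so the inner infimum is at most

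$$\int4\alpha_+\alpha_-\,d\rho=2\int_{-1}^1\int\min\{(1-t)\alpha_+,(1+t)\alpha_-\}\,d\rho\,dt.$$

For any $h$, the inner integral is at most $\sum_yq_y(1-yt)Q'_y\{h\ne y\}$, which is at most $\Phi_t(h)$. ∎

### B.3 Proofs of theorems

*Proof of Theorem 4.1.* We correct $f^*$ separately on each training cube, and show that the sum of the corrections is close to $\hat f$.

**Step 1: the corrections have mean $f^*$.** Apply Lemma B.1 to $f^*$ and the $j$-th example, obtaining $\nu_j$, $a_j$ and $e_j$. The function $f^*$ is deterministic, so the triples $(x_j,a_j,e_j)$ are independent. By Lemma B.1 we may differentiate $F$ under the expectation. The condition $\nabla F(f^*)=0$ becomes

$$f^*=\sum_j\mathbb Ee_j.\tag{8}$$

Since $F(f^*)\le F(0)=N\le\bar cn$, the second claim of Lemma B.1 gives

$$\sum_j\mathbb Ea_j^2\le\bar c^2n,\qquad\sum_j\mathbb Ea_j\le\bar cn.\tag{9}$$

For any point $x'$, we have $|e_j(x')|\le a_j\bar k(\{x'\},B_j)$. By (4), $\mathbb E\,\bar k(\{x'\},B_j)^2\le2\lambda^2$. Cauchy–Schwarz in (8) then gives $\sup|f^*|\le\sqrt2\,G$. Using $G\ge1$, Lemma B.1 and (3), we obtain

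$$\|e_j\|\le a_j\le b:=3\bar cG.\tag{10}$$

**Step 2: concentration on a cube.** Put $\chi=G\sqrt{\Lambda/n}$ and $\tau=2\chi$. Then $\Delta^3=64G\chi$, so $\chi\le1/64$. Fix a cube $B$ of radius $\bar\epsilon$ and a set $J\subseteq\{1,\dots,n\}$ omitting at most one index. We claim that, with probability at least $1-2n^{-2}$,

$$\max_B\Big|\sum_{j\in J}e_j-f^*\Big|\le\tau.\tag{11}$$

At a net point $x'\in B$, let $Z_j=e_j(x')\mathbf 1\{\bar k(B,B_j)\le\lambda\}$. By (4), all these indicators equal one except with probability $n^{-2}$. We have $|Z_j|\le b\lambda=3G^2/n$, and (9) gives $\sum_j\mathbb EZ_j^2\le G^2/n$. Bernstein's inequality and a union bound show that, except with probability $n^{-2}$,

$$\Big|\sum_{j\in J}(Z_j-\mathbb EZ_j)\Big|\le\sqrt2\,\chi+2\chi^2$$

at all $M$ net points. Three errors remain.

- Truncation changes the sum of the means by at most $nb\cdot n^{-3}\le b\lambda$.
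- The omitted index contributes at most $2b\lambda$ to (8).
- Passing from the net to $B$ costs at most $2nb\cdot n^{-2}\le2b\lambda$, by (8) and (10).

As $\Lambda\ge2$, the total is at most $\sqrt2\,\chi+10\chi^2\le\tau$. This proves (11).

Apply (11) conditionally on $x_i$, with $B=B(x_i,\bar\epsilon)$ and $J$ omitting $i$. Let $\mathcal E$ be the event that it holds for every $i$. Then $\Pr(\mathcal E)\ge1-2/n$.

**Step 3: approximate optimality.** For $v=(f,\zeta)\in\mathcal H\oplus\mathbb R^n$, define the function $m_i(v)=y_if+\zeta_i/\sqrt{w_{y_i}}$. Problem (1) asks for the least-norm vector $\hat v=(\hat f,\hat\zeta)$ with $m_i(\hat v)\ge1$ on every $B_i$. Put

$$S=\sum_ie_i,\qquad v_0=\big(S,\ (a_i/\sqrt{w_{y_i}})_i\big),\qquad A=\sum_ia_i.$$

For every $v$,

$$\langle v_0,v\rangle=\sum_i\int m_i(v)\,d\nu_i.\tag{12}$$

On $\mathcal E$, Lemma B.1 gives $m_i(v_0)\ge1-\tau$ on $B_i$, and $m_i(v_0)\le1+\tau$ almost everywhere for $\nu_i$. Hence $v_0/(1-\tau)$ is feasible, and $\|\hat v\|\le\|v_0\|/(1-\tau)$. Identity (12) gives $\|v_0\|^2\le(1+\tau)A$ and $\langle v_0,\hat v\rangle\ge A$. Since $\tau\le1/4$,

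$$\|\hat f-S\|^2\le\|\hat v-v_0\|^2\le\big[(1+\tau)\big(1+(1-\tau)^{-2}\big)-2\big]A\le6\tau A.$$

**Step 4: the test cube.** Apply Lemma B.2 conditionally on the training set. By (9) and Markov's inequality,

$$\Pr\Big(\mathcal E\text{ and }\max_{B(x,\bar\epsilon)}|\hat f-S|>\Delta\Big)\le\frac{2\lambda\cdot6\tau\cdot\bar cn}{\Delta^2}=\frac{24G\chi}{\Delta^2}=\frac{3\Delta}8.$$

Next apply (11) conditionally on $x$, with no index omitted. It gives $|S-f^*|\le\tau\le\Delta$ on $B(x,\bar\epsilon)$, except with probability $2n^{-2}$. The total failure probability is at most $3\Delta/8+3/n$. This is at most $\Delta$, because $\Delta\ge4n^{-1/6}$. ∎

The next two proofs use the capacity estimates of Lemma 5.1, which are proved independently in Appendix C.

*Proof of Theorem 4.2.*

**Step 1: weak interaction.** Take $\bar\epsilon=\max_y\epsilon_y$. The densities are bounded, so there is $\rho\asymp n^{-3/d}$ with $P_y(B(x_0,2\rho))\le n^{-3}$ for all $x_0$ and $y$. Since $\theta/\beta>3/d$, we have $\bar\epsilon=o(\rho)$. Thus (4) holds for large $n$ with

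$$\lambda=(\sigma/\rho)^\beta=n^{-\theta+3\beta/d+o(1)}.$$

Lemma 5.1 gives $\bar c=n^{o(1)}$. Also $\|k_x-k_{x'}\|\le\|x-x'\|_2/\sigma$, so we may take $\Lambda=O(\log n)$. Hence $G\le n^{1/4-\delta}$ for some $\delta>0$, and $\Delta\to0$.

**Step 2: $f^*$ is nearly constant on cubes.** Differentiation gives

$$\|\nabla_xk\|_2\le(\beta/\sigma)\,k^{1+1/\beta}\le k^2/\sigma.$$

On a cube $B$ of radius $\bar\epsilon$, the oscillation of $e_j$ is therefore at most $b\,(2\sqrt d\,\bar\epsilon/\sigma)\,\bar k(B,B_j)^2$. By (4) and (8), the oscillation of $f^*$ on any such cube is at most

$$\omega=n^{o(1)}\,nb\lambda^2\le n^{o(1)}G^3/n\longrightarrow0.$$

**Step 3: the regularization vanishes.** We have

$$k(x,x')=\frac{\sigma^\beta}{\Gamma(\beta/2)}\int_0^\infty s^{\beta/2-1}e^{-s\sigma^2}e^{-s\|x-x'\|_2^2}\,ds.$$

Let $k_0(x,x')=\int_1^2e^{-s\|x-x'\|_2^2}\,ds$. For $\sigma\le1$, the kernel $k-c_0\sigma^\beta k_0$ is positive semidefinite, for a constant $c_0>0$. The Fourier transform of $k_0$ is continuous and positive. Hence any fixed real $g$ with a smooth, compactly supported Fourier transform lies in $\mathcal H$, with $\|g\|^2=O(\sigma^{-\beta})=o(N)$.

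Let $\mathcal L(f)=\sum_yq_y\mathbb E_{P_y}(1-yf)_+^2$. The inequality $F(f^*)\le F(g)$, together with (3) and (5), gives

$$\limsup_n\sum_yq_y\,\mathbb E_{P_y}(1-yf^*-\omega)_+^2\le\mathcal L(g).$$

Minkowski's inequality allows us to drop $\omega$. The functions $g$ are uniformly dense in $C_0(\mathbb R^d)$, and hence dense in $L^2(P_q)$, where $P_q=\sum_yq_yP_y$. So $\limsup_n\mathcal L(f^*)\le\mathcal L(\eta)$.

Write $[f]$ for $f$ clipped to $[-1,1]$. Then

$$\mathcal L(f^*)\ge\mathcal L([f^*])=\mathcal L(\eta)+\|[f^*]-\eta\|^2_{L^2(P_q)}.$$

Thus $[f^*]\to\eta$ in $L^2(P_q)$, and Theorem 4.1 gives the claim for $[\hat f]$. Finally, the excess 0–1 risk is at most $\mathbb E_{P_q}|[\hat f]-\eta|$. ∎

*Proof of Theorem 4.3.*

**Step 1: weak interaction.** Fix $\bar\epsilon>\bar r$ so that (6) still holds with $\bar\epsilon$ in place of $\bar r$. For large $n$, it exceeds both training radii. For fixed $x_0$ and $x\sim P_y$,

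$$\bar k(B(x_0,\bar\epsilon),B(x,\bar\epsilon))\le\exp\Big(-\kappa\sum_{j>m}\psi_j\Big),\qquad\psi_j=1-\cos\big((|t_j|-2\bar\epsilon)_+\big),$$

where the $t_j$ are independent and uniform on $[-\pi,\pi]$. We have

$$\mathbb E\psi_j=1-\frac{2\bar\epsilon+\sin2\bar\epsilon}\pi>1-\frac{4\bar\epsilon}\pi.$$

Since $\log n=o(d)$, Hoeffding's inequality gives (4) for large $n$, with $\lambda=n^{-\theta(1-4\bar\epsilon/\pi)}$. Lemma 5.1 gives $\bar c\le n^{\theta\sin^2\bar\epsilon+o(1)}$. By the choice of $\bar\epsilon$, we get $G\le n^{1/4-\delta}$ for some $\delta>0$.

Also $\|k_x-k_{x'}\|^2\le\kappa d\,\|x-x'\|_\infty^2$, so we may take $\Lambda=O(d\log n)=n^{o(1)}$. Hence $\Delta\to0$, which also proves the last sentence of the theorem.

**Step 2: identifying the effective loss.** Write $x=(u,z)$ with $u\in\mathbb T^m$. The objective $F$ is invariant under translations of $z$, and its minimizer is unique. Therefore $f^*(u,z)=g_n(u)$ for a continuous function $g_n$.

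In the definition of $\ell_y$, take $\mu=\delta_{u'}\otimes\mu_z$. Here $u'$ is any point of $B(u,\epsilon_y)$, and $\mu_z$ minimizes the energy on the nuisance cube. The formula of Lemma 5.1 gives

$$I(\mu)=\operatorname{cap}(\epsilon_y)^{-(d-m)/d}\le e^{\kappa m}/\operatorname{cap}(\epsilon_y).$$

Maximizing over $u'$ yields

$$\ell_y(f^*,x)\ge e^{-\kappa m}\,c_y\max_{B(u,\epsilon_y)}(1-yg_n)_+^2.\tag{13}$$

Since $\kappa\to0$, this asymptotically matches the upper bound in (3).

**Step 3: the regularization vanishes.** The Fourier coefficient of $k$ at $l\in\mathbb Z^d$ is at least $e^{-\kappa d}\prod_j(\kappa/2)^{|l_j|}/|l_j|!$. For large $n$ we have $1\le1/\kappa\le d=n^{o(1)}$. So a fixed trigonometric polynomial $g(u)$ of total degree $D$ satisfies

$$\|g\|^2=O(e^{\kappa d}\kappa^{-D})\le n^{\theta+o(1)}=o(N).$$

Combine $F(f^*)\le F(g)$ with (3), (5) and (13). Use $\epsilon_y\ge r_y$ on the left and $\epsilon_y\to r_y$ on the right. This gives

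$$\limsup_n\mathcal L_{q,r}(g_n)\le\mathcal L_{q,r}(g).$$

Trigonometric polynomials are dense in $C(\mathbb T^m)$. Lemma B.3 therefore gives

$$E_n:=\int_{-1}^1D_n(t)\,dt\to0,\qquad D_n(t):=\Phi_t(\operatorname{sign}(g_n-t))-\Phi_t^*\ge0.\tag{14}$$

**Step 4: the 0–1 risk.** Let $R_y^n(t)=\mathcal R_y(\operatorname{sign}(g_n-t),r_y)$. This is nondecreasing in $t$ for $y=+1$ and nonincreasing for $y=-1$. Every classifier satisfies $|\Phi_t(h)-\mathcal R_{q,r}(h)|\le|t|$, so

$$\sum_yq_yR_y^n(t)\le\mathcal R^*_{q,r}+D_n(t)+2|t|.\tag{15}$$

Theorem 4.1 gives, for each fixed $t$,

$$\mathbb E\,\mathcal R_y(\operatorname{sign}(\hat f-t),r_y)\le R_y^n(t+2y\Delta)+\Delta.\tag{16}$$

For (a), average (16) over $t\in[-\gamma,\gamma]$. The shift by $2y\Delta$ changes each average by at most $\Delta/\gamma$. The average of $2|t|$ is $\gamma$. Now (14) and (15) prove (a).

For (b), put $\delta_n=2\Delta+\sqrt{E_n}$. By (14), for large $n$ and each $y$ there is a threshold $t_{n,y}$ with $yt_{n,y}\in[\delta_n,2\delta_n]$ and $D_n(t_{n,y})\le\sqrt{E_n}$. By (15), both sequences $\operatorname{sign}(g_n-t_{n,y})$ are asymptotically optimal for $q$.

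Let $(R_+,R_-)$ be any limit point of the class-wise risks of either sequence. The line $s\mapsto sR_++(1-s)R_-$ lies above $\mathcal R^*_{(s,1-s),r}$ and touches it at $q_+$. By differentiability it is the tangent line. Hence both sequences have the same limiting pair $(R_+,R_-)$. Monotonicity and (16) at $t=0$ give

$$\mathbb E\,\mathcal R_y(\operatorname{sign}\hat f,r_y)\le R_y^n(t_{n,y})+\Delta\longrightarrow R_y.$$

Since $\sum_yq_yR_y=\mathcal R^*_{q,r}$, this proves (b). ∎

## C Proofs of Section 5 (Methodology)

*Proof of Lemma 5.1.* In Setting E, rescale to the unit cube. The energy is then continuous in $\epsilon/\sigma$, uniformly in $\mu$, so $\operatorname{cap}$ is continuous. Every probability measure on the cube has energy at least $(1+4d\epsilon^2/\sigma^2)^{-\beta/2}$. The uniform measure has energy at most $\min\{1,O((\sigma/\epsilon)^\beta)\}$, because $\beta<d$. These bounds and the intermediate value theorem prove the claims for Setting E.

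In Setting T, let $\mu_0$ be uniform on $\{\pm\epsilon\}^d$. Then $\int k(x,x')\,d\mu_0(x')=\prod_jU(x_j)$, where

$$U(t)=e^{-\kappa+\kappa\cos t\cos\epsilon}\cosh(\kappa\sin t\sin\epsilon).$$

The function $U$ is even, and on $[0,\epsilon]$,

$$(\log U)'(t)\le\kappa\sin t\,(\kappa\sin^2\epsilon-\cos\epsilon)\le0.$$

Hence $\prod_jU(x_j)\ge U(\epsilon)^d=I(\mu_0)$ on the cube. For any probability measure $\mu$ on the cube, Cauchy–Schwarz gives

$$I(\mu_0)\le\iint k\,d\mu\,d\mu_0\le\sqrt{I(\mu)I(\mu_0)}.$$

So $\mu_0$ minimizes the energy. Since $U(\epsilon)=(1+e^{-2\kappa\sin^2\epsilon})/2$, the formula follows.

With $s=\sin^2\epsilon$, the formula reads $\log\operatorname{cap}=d(\kappa s-\log\cosh\kappa s)\le\kappa ds$. Its derivative in $s$ is $\kappa d(1+O(\kappa))$. Since $\log K_y=o(\kappa d)$, the rule (7) has the stated solution. ∎

*Proof of Corollary 5.2.* Each pair of classes has $n^{1-o(1)}$ examples. By Lemma 5.1, it satisfies the assumptions of the relevant setting. By (7), its effective prior is uniform.

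(a) By Theorem 4.2, the comparison of $y$ with $y'$ selects the larger density wherever $p_y\ne p_{y'}$, except with probability tending to zero under $P_y$ and $P_{y'}$. On that set, every other class distribution is absolutely continuous with respect to $P_y+P_{y'}$. So the statement holds for test points of every class.

When these comparisons are all correct, each class in $T=\arg\max_yp_y(x)$ has at least $C-|T|$ wins. Every other class has fewer. Thus $\hat h(x)\in T$ with probability tending to one, which proves (a).

(b) An example is robustly correct if its class wins all its comparisons throughout its cube. Hence $\bar{\mathcal R}_r(\hat h)$ is at most $2/C$ times the sum of the pairwise balanced risks.

Given any $C$-class classifier $h$, consider the binary rule that predicts $y$ where $h=y$ and $y'$ elsewhere. Its balanced risk on that pair is at most $(\mathcal R_y(h,r)+\mathcal R_{y'}(h,r))/2$. Summing Theorem 4.3(a) over the pairs gives the bound $(C-1)(\bar{\mathcal R}_r(h)+\gamma)$. Take the infimum over $h$. The final claim is Theorem 4.3(b). ∎

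*Proof of Proposition 5.3.* Use example (2). In Setting E, let $U_1,U_2$ be uniform on two cubes at distance greater than $2$. In Setting T, let their signal parts be point masses at $0$ and $(\pi,\dots,\pi)$. Classifying by the nearer support gives balanced risk $a$ at every radius up to $1$.

Proposition 3.1 applies to all priors near $q$, so the optimal risk is affine there. By Theorem 4.2 or Theorem 4.3(b), the expected risk of $\operatorname{sign}\hat f$ under $q$ tends to $q_-$. Proposition 3.1 then forces $\mathbb E\,P_-\{\operatorname{sign}\hat f=-1\}\to0$. The tail error therefore tends to one, and the limit inferior of the balanced risk is at least $1/2$. ∎

## D Discussions

**Required assumptions.** The results concern the exact solution of (1), with the squared hinge loss or a hard margin. We prove nothing about neural networks, approximate attacks or running time, and we report no experiments. The constant $3/4$ in both settings comes from Theorem 4.1, and we do not claim that it is sharp. Theorems 4.2 and 4.3 give no convergence rate.

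**Nuisance coordinates.** Setting T requires $n$ to grow faster than every polynomial in $d$. Uniformity of the nuisance coordinates is used to show that $f^*$ ignores them. About $\log^2n$ such coordinates can be appended to any data on $\mathbb T^m$. We have not proved a fixed-radius result for non-uniform nuisance coordinates.

**Several classes and other corrections.** At fixed radius with $C\ge3$, every pairwise problem is rebalanced, but our guarantee for the combined classifier loses a factor $C-1$. We do not claim that radii outperform class-dependent output margins or subsampling. The warm-up schedule of [4] affects the optimization path and lies outside our analysis.
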